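\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{\bf Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\gL}{\hat{\mathbf{g}}^{\rm L}_t}
\newcommand{\gE}{\mathbf{g}^{\rm E}_t}
\newcommand{\nG}{\hat{\mathbf{n}}^{\rm G}_t}
\newcommand{\rL}{\rho^{\rm L}_t}
\newcommand{\rE}{\rho^{\rm E}_t}
\newcommand{\RNS}{\mathcal{R}^{\rm NS}}
\newcommand{\RS}{\mathcal{R}^{\rm S}}

\begin{document}

\title{Loss Reduction in Semi-Federated Learning: A Short Proof by Comparing Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Zheng, Tian, Ni, Tian, and Zhang on semi-federated learning (SemiFL), which bounds the expected loss reduction in one round from below.
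The proof completes one square and uses the fact that a map which stretches distances also stretches variances.
It needs no independence between the two gradient estimates, and it avoids an invalid factorization of an expectation in the original argument.
For a $\mu$-strongly convex loss, and with no condition on the region of the next model, it gives the original bound with the noise term multiplied by $2\mu-1$.
This implies the original theorem as stated, whose condition on the next model turns out to exclude Gaussian noise.
Once that condition is relaxed, the factor $2\mu-1$ is optimal, so the original inequality holds for $\mu\ge1$ and can fail for $1/2<\mu<1$.
We also shorten the proof of the companion bound for the stable region.
\end{abstract}

\section{Introduction}
In semi-federated learning (SemiFL), wireless devices and a base station (BS) share the work of training one model~\cite{Zheng2023}.
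In the variant of~\cite{Zheng2025}, the BS combines a federated learning (FL) gradient, which is aggregated over the air, with a split learning (SL) gradient that it computes itself.
The channel rescales the FL gradient and adds noise to it.
The main result of that work, \cite[Theorem~1]{Zheng2025}, bounds the expected loss reduction in terms of these two distortions while the gradient is large.
A companion result, \cite[Theorem~2]{Zheng2025}, bounds the final optimality gap.

\subsection{Motivations}
The original proof splits the update into its FL, SL, and noise parts.
It estimates their second moments separately, evaluates the cross term by assuming that the two gradients are independent, and then reassembles the pieces.
It also takes the gradient at the \emph{next} model out of an expectation, although that gradient depends on the noise being averaged.
This leads to the following question: \textit{Can the bound be proved without splitting the update and without ignoring this dependence}?

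\subsection{Related Work}
The authors of~\cite{Zhang2022} analyzed over-the-air gradient descent region by region, and~\cite{Zheng2025} takes its regions from them.
Their bound for large gradients uses smoothness, and noise enters it with a negative sign.
The authors of~\cite{Bottou2018} and~\cite{Xu2020} controlled the progress of a random step through its first two moments, again for smooth losses.
We share this viewpoint, but our main theorem does not assume smoothness.

The authors of~\cite{Nguyen2018} pointed out that a strongly convex function cannot have bounded gradients on the whole space.
For this reason, we bound gradients only along the iterates.
The authors of~\cite{Karimi2016} derived a one-step recursion from the Polyak--\L{}ojasiewicz (PL) inequality, and our argument for the stable region is that recursion at step size $1/\mu$.

The only earlier argument for the main theorem that we know of is~\cite[Appendix~C]{Zheng2025}.
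The square that we complete is a variant of one used there.
The difference is that we complete it before averaging and do not discard it.
Writing a variance through an independent copy is a classical device.

\subsection{Contributions and Organization}
Our contributions are the following:
\begin{itemize}
\item We prove~\cite[Theorem~1]{Zheng2025}, under weaker hypotheses, from three displayed inequalities. They involve only the mean and the variance of the whole update.
\item We show that our noise coefficient is optimal. This determines the values of $\mu$ for which the original inequality holds on a noisy channel.
\item We obtain~\cite[Theorem~2]{Zheng2025} from a single round, with a smaller constant, under hypotheses that its original proof already uses.
\end{itemize}
The corollaries of~\cite{Zheng2025} on heterogeneous data and non-convex losses are not treated here.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes.
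The proofs are in the appendices, and the main one is Appendix~\ref{app:main}.

\section{System Model}
\label{sec:model}

\subsection{SemiFL Framework}
Let $F:\mathbb{R}^Q\to\mathbb{R}$ be a differentiable global loss, and let $\bw_t$ be the model in round $t$.
The update analyzed in~\cite{Zheng2025} is
\begin{equation}
\label{eq:update}
\bw_{t+1}=\bw_t-\bd_t,\qquad
\bd_t=\eta_t\big(\rL\mathbf{g}^{\rm L}_t+\rE\gE\big).
\end{equation}
Here, $\eta_t>0$ is the learning rate, $\mathbf{g}^{\rm L}_t$ is the received FL gradient, and $\gE$ is the SL gradient.
The weights satisfy $\rL\in[0,1]$ and $\rE=1-\rL$.
As in the proofs of~\cite{Zheng2025}, rule (\ref{eq:update}) is applied to all $Q$ coordinates.
Remark~\ref{rem:layers} covers a separate update of the shallow layers.

\subsection{Over-the-Air Gradient Aggregation}
Let $\gL$ be the ideal aggregate of the local gradients.
With power scaling factor $\omega_t>0$ and normalizing factor $\nu_t>0$, the BS receives
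\begin{equation}
\label{eq:channel}
\mathbf{g}^{\rm L}_t=a_t\gL+\nG,\qquad a_t=\sqrt{\omega_t/\nu_t}.
\end{equation}
The noise $\nG\sim\mathcal{N}(\mathbf{0},\frac{\sigma^2}{2\nu_t}\mathbf{I})$, where $\sigma\ge0$, is independent of the past and the two gradient estimates taken together.
The parameters $\eta_t,\rL,\omega_t,\nu_t$ are deterministic.
We write the effective step size and the noise energy of the update as
\begin{equation}
\label{eq:sV}
s_t=\eta_t\big[1+(a_t-1)\rL\big],\qquad
V_t=\frac{\sigma^2Q\eta_t^2(\rL)^2}{2\nu_t}.
\end{equation}

\section{Convergence Analysis}
\label{sec:analysis}
For $\varepsilon>0$, the non-stable region is $\RNS=\{\bw:\|\nabla F(\bw)\|\ge\varepsilon\}$, and the stable region $\RS$ is its complement.
A hypothesis such as $\bw_t\in\RNS$ is understood almost surely.
We write $\E_t$ for the expectation given the past, including $\bw_t$, and set $\Var_t\mathbf{x}=\E_t\|\mathbf{x}-\E_t\mathbf{x}\|^2$.

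\subsection{Assumptions}
The numbering follows~\cite{Zheng2025}.

\begin{assumption}
\label{as:smooth}
For some $L>0$ and all $\bw,\bw'$,
\[
F(\bw)\le F(\bw')+\nabla F(\bw')^{\rm T}(\bw-\bw')+\tfrac L2\|\bw-\bw'\|^2.
\]
\end{assumption}

\begin{assumption}
\label{as:convex}
For some $\mu>0$ and all $\bw,\bw'$,
\[
F(\bw)\ge F(\bw')+\nabla F(\bw')^{\rm T}(\bw-\bw')+\tfrac\mu2\|\bw-\bw'\|^2.
\]
\end{assumption}

\begin{assumption}
\label{as:bounded}
For some $A>0$, every iterate satisfies $\E\|\nabla F(\bw_t)\|^2\le A^2$.
\end{assumption}

\begin{assumption}
\label{as:unbiased}
$\E_t\gL=\E_t\gE=\nabla F(\bw_t)$.
\end{assumption}

In~\cite{Zheng2025}, Assumption~\ref{as:bounded} is worded for every point of $\mathbb{R}^Q$.
That version implies ours, but it contradicts Assumption~\ref{as:convex}~\cite{Nguyen2018}.

We recall two standard facts.
Adding Assumption~\ref{as:convex} to its copy with $\bw,\bw'$ exchanged gives $(\nabla F(\bw)-\nabla F(\bw'))^{\rm T}(\bw-\bw')\ge\mu\|\bw-\bw'\|^2$.
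This is strong monotonicity, and by the Cauchy--Schwarz inequality it implies
\begin{equation}
\label{eq:stretch}
\|\nabla F(\bw)-\nabla F(\bw')\|\ge\mu\|\bw-\bw'\|.
\end{equation}
Minimizing both sides of Assumption~\ref{as:convex} over $\bw$ gives the PL inequality
\begin{equation}
\label{eq:PL}
2\mu\,[F(\bw')-F(\bw^*)]\le\|\nabla F(\bw')\|^2,
\end{equation}
where $\bw^*$ is the minimizer of $F$.
By these facts and Assumption~\ref{as:bounded}, $\E\|\bw_t\|^2$ and $\E|F(\bw_t)|$ are finite.
Finally, Assumption~\ref{as:unbiased} and the independence of the noise give
\begin{equation}
\label{eq:moments}
\E_t\bd_t=s_t\nabla F(\bw_t),\qquad \Var_t\bd_t\ge V_t.
\end{equation}

\subsection{Non-Stable Region}
In the notation (\ref{eq:sV}), the conclusion of~\cite[Theorem~1]{Zheng2025} is
\begin{equation}
\label{eq:original}
\E[F(\bw_t)-F(\bw_{t+1})]\ge\frac{s_t^2}{4}(2\mu\varepsilon^2-A^2)-A^2+\frac{\mu V_t}{2}.
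\end{equation}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:unbiased} hold, let $\bw_t\in\RNS$, and let $\varepsilon\ge A/\sqrt{2\mu}$.
Then $\mu\ge1/2$ and
\begin{align}
\E[F(\bw_t)-F(\bw_{t+1})]\ge{}&\frac{s_t^2}{4}(2\mu\varepsilon^2-A^2)-A^2\notag\\
&+(2\mu-1)\frac{\mu V_t}{2}.
\label{eq:main}
\end{align}
Consequently, (\ref{eq:original}) holds if (i) $\mu\ge1$, or if (ii) $\bw_{t+1}\in\RNS$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Case (ii) is~\cite[Theorem~1]{Zheng2025} as stated, for every $\mu$.
This case is degenerate: Gaussian noise sends $\bw_{t+1}$ into $\RS$ with positive probability, so (ii) forces $V_t=0$.
On a noisy channel, the content of the theorem is (\ref{eq:main}) and case (i).
One might hope to recover (\ref{eq:original}) for $\mu<1$ from a looser reading of (ii).
The next result, with $\gamma=1$, rules out three such readings.

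\begin{proposition}
\label{prop:sharp}
Fix $\mu>1/2$, $A/\sqrt{2\mu}\le\varepsilon<A$, and $\gamma>2\mu-1$.
There are one-round instances with quadratic losses that satisfy the hypotheses of (\ref{eq:main}), but violate (\ref{eq:main}) when the factor $2\mu-1$ is replaced by $\gamma$.
Moreover:
\begin{itemize}
\item The probability that $\bw_{t+1}\in\RNS$ can be made arbitrarily close to one.
\item The violation persists if the left-hand side is conditioned on $\bw_{t+1}\in\RNS$.
\item It persists if the noise entries are replaced by scaled random signs of the same variance, in which case $\bw_{t+1}\in\RNS$ surely.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

\begin{remark}
The second display of~\cite[Appendix~C]{Zheng2025} treats $\bh=\nabla F(\bw_{t+1})$ as uncorrelated with $\bd_t$.
However, strong monotonicity, applied to two conditionally independent copies of $\bw_{t+1}$, gives
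\[
\E_t[\bh^{\rm T}\bd_t]-(\E_t\bh)^{\rm T}\E_t\bd_t\le-\mu\Var_t\bd_t,
\]
so that step is invalid whenever $V_t>0$.
If it were granted, it would give $\Var_t(\bh+\bd_t/2)\ge V_t/4$.
Using this in place of (\ref{eq:variance}) in Appendix~\ref{app:main} would produce exactly (\ref{eq:original}) for every $\mu$.
\end{remark}

\begin{remark}
The positive noise term in (\ref{eq:original}) does not show that noise speeds up training.
Put $X=\frac\mu2(s_t^2\varepsilon^2+V_t)$, so that the right-hand side of (\ref{eq:original}) is $R=X-A^2(1+s_t^2/4)$.
Assumption~\ref{as:convex} with $\bw'=\bw_t$, together with (\ref{eq:moments}), bounds the left-hand side above by $s_tA^2-X$.
Hence, whenever (\ref{eq:original}) holds in the setting of Theorem~\ref{thm:main},
\[
2R\le R+s_tA^2-X=-A^2(1-s_t/2)^2\le0.
\]
Thus (\ref{eq:original}) limits how much the expected loss can rise, but it never certifies a strict decrease.
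\end{remark}

\begin{remark}
\label{rem:layers}
In the algorithm of~\cite{Zheng2025}, the shallow layers use the FL gradient alone, and $\gE$ estimates only the deep block of $\nabla F(\bw_t)$.
The shallow block then has effective step size $\eta_ta_t$, and its noise is not damped by $\rL$.
In the amplifying regime $a_t\ge1$, we have $\eta_ta_t\ge s_t$, so $\|\E_t\bd_t\|\ge s_t\varepsilon$ and $\Var_t\bd_t\ge V_t$ still hold.
The proof of (\ref{eq:main}) uses nothing else about the update, so it covers this rule as well.
\end{remark}

\subsection{Stable Region}
Let $G_t=\E[F(\bw_t)-F(\bw^*)]$ and $B=A^2+\sigma^2Q/(2\nu)$.
The conclusion of~\cite[Theorem~2]{Zheng2025} is
\begin{equation}
\label{eq:psi}
\lim_{t\to\infty}G_t\le\psi(\nu):=\frac{LB}{\mu(4\mu-L)}.
\end{equation}
This presupposes that $L<4\mu$ and that the limit exists.
The proof in~\cite{Zheng2025} also applies the bound $A^2$ to the gradient estimates, that is, it uses
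\begin{equation}
\label{eq:second}
\E\|\gL\|^2\le A^2,\qquad\E\|\gE\|^2\le A^2\qquad\text{for all }t.
\end{equation}

\begin{theorem}
\label{thm:stable}
Let Assumptions~\ref{as:smooth}--\ref{as:unbiased} hold with $L<4\mu$, and let $\eta_t=1/\mu$, $a_t=1$, and $\nu_t=\nu$ for all $t$.
If (\ref{eq:second}) holds, then for every $t$,
\begin{equation}
\label{eq:stable}
\frac{G_t+G_{t+1}}{2}\le\frac{LB}{4\mu^2}<\psi(\nu),
\end{equation}
so (\ref{eq:psi}) holds whenever its limit exists.
If $L\ge4\mu/3$, then $G_t\le\psi(\nu)$ for every $t$, even without (\ref{eq:second}).
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:stable}.
\end{IEEEproof}

\begin{remark}
For $\mu\le L<4\mu/3$, neither proviso can be removed.
Take $F(w)=\mu w^2/2$ on $\mathbb{R}$, with $w_1=0$, $\sigma=0$, and $\varepsilon>A$.
Since $\psi(\nu)<A^2/(2\mu)$, we can fix $\rL=\rho<1$ with $G:=\rho^2A^2/(2\mu)>\psi(\nu)$.
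Let the SL gradient be exact, and let the FL gradient have error $\xi_t$.
Then $w_{t+1}=-\rho\xi_t/\mu$.
\begin{itemize}
\item If $\xi_t=\pm A$ with independent fair signs, then Assumptions~\ref{as:smooth}--\ref{as:unbiased} hold and all iterates lie in $\RS$, but $G_t=G$ for $t\ge2$. So (\ref{eq:second}) cannot be dropped.
\item If instead $\xi_t=0$ in the even rounds, then (\ref{eq:second}) holds too, and $G_t$ alternates between $0$ and $G$. So the limit in (\ref{eq:psi}) cannot be replaced by a limit superior.
\end{itemize}
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We derived the loss-reduction bound for SemiFL from one completed square and one comparison of variances.
Keeping the square, rather than discarding it, accounted for the dependence of the next gradient on the noise and gave the optimal noise coefficient.
The bound for the stable region followed from a single round of the standard descent estimate.

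\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
The hypotheses give $\varepsilon^2\le A^2\le2\mu\varepsilon^2$, so $\lambda:=\mu-\frac12\ge0$.
Write $\bd=\bd_t$, $\bh=\nabla F(\bw_t-\bd)$, and $\bv=\bh+\bd/2$.
By Assumption~\ref{as:convex},
\begin{align}
F(\bw_t)-F(\bw_{t+1})&\ge\bh^{\rm T}\bd+\tfrac\mu2\|\bd\|^2\notag\\
&=\|\bv\|^2+\tfrac\lambda2\|\bd\|^2-\|\bh\|^2.
\label{eq:square}
\end{align}
Given the past, let $(\bd',\bv')$ be an independent copy of $(\bd,\bv)$.
By (\ref{eq:stretch}) and the triangle inequality, $\|\bv-\bv'\|\ge\lambda\|\bd-\bd'\|$.
A variance is half the mean squared distance between two independent copies, so
\begin{equation}
\label{eq:variance}
\E_t\|\bv\|^2\ge\Var_t\bv\ge\lambda^2\Var_t\bd\ge\lambda^2V_t.
\end{equation}
Also, $\E_t\|\bd\|^2\ge s_t^2\varepsilon^2+V_t$ by (\ref{eq:moments}), and $\E\|\bh\|^2\le A^2$ by Assumption~\ref{as:bounded}.
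Averaging (\ref{eq:square}) and using $\lambda^2+\lambda/2=\lambda\mu$, we obtain
\begin{equation}
\E[F(\bw_t)-F(\bw_{t+1})]\ge\tfrac\lambda2s_t^2\varepsilon^2-A^2+\lambda\mu V_t.
\end{equation}
Since $2\lambda\varepsilon^2\ge2\mu\varepsilon^2-A^2$, this proves (\ref{eq:main}).

In case (i), $2\mu-1\ge1$, so (\ref{eq:original}) follows.
For case (ii), note that $\RS$ contains a neighborhood of $\bw^*$, because a differentiable convex function has a continuous gradient.
If $V_t>0$, then $\bw_{t+1}$ has an everywhere positive density and lies in $\RS$ with positive probability.
Hence (ii) gives $V_t=0$, and (\ref{eq:main}) coincides with (\ref{eq:original}).
\hfill$\square$

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}
Fix any $a_t>0$, $\rL\in(0,1)$, and $\sigma>0$.
For an integer $L\ge\mu$, take $Q=L^3$ and
\[
F(\mathbf{x})=\frac L2x_1^2+\frac\mu2\sum_{q=2}^Qx_q^2,\qquad
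\bw_t=\Big(\frac\varepsilon L,0,\ldots,0\Big)^{\rm T}.
\]
Then $\|\nabla F(\bw_t)\|=\varepsilon$.
Let both gradient estimates be exact, and choose $\eta_t$ so that $s_t=1/L$.
Then $\bw_{t+1}=-\eta_t\rL\nG$ has independent centered entries of variance $V_t/Q$.
Choose $\nu_t$, with $\omega_t=a_t^2\nu_t$, so that
\[
V_t=\frac{A^2Q}{L^2+(Q-1)\mu^2}.
\]
This gives $\E\|\nabla F(\bw_{t+1})\|^2=A^2$, so Assumptions~\ref{as:smooth}--\ref{as:unbiased} hold.

As $L\to\infty$, we have $s_t\to0$ and $V_t\to A^2/\mu^2$.
The expected loss reduction is
\[
\frac{\varepsilon^2}{2L}-\frac{V_t}{2Q}\big[L+(Q-1)\mu\big]\longrightarrow-\frac{A^2}{2\mu}.
\]
The right-hand side of (\ref{eq:main}), with $\gamma$ in place of $2\mu-1$, tends to $(\gamma-2\mu)A^2/(2\mu)$.
This limit is strictly larger, so the modified inequality fails for all large $L$.

The variance of $\|\nabla F(\bw_{t+1})\|^2$ is
\[
2(V_t/Q)^2\big[L^4+(Q-1)\mu^4\big]\longrightarrow0.
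\]
Since $\varepsilon<A$, Chebyshev's inequality shows that $p:=\Pr(\bw_{t+1}\in\RS)\to0$, which is the first item.
Next, $F\ge0$ everywhere, and $F\le\varepsilon^2/(2\mu)$ on $\RS$ by (\ref{eq:PL}).
Therefore
\[
\E[F(\bw_{t+1})\mid\bw_{t+1}\in\RNS]\ge\E F(\bw_{t+1})-\frac{p\,\varepsilon^2}{2\mu},
\]
which gives the second item.
Finally, scaled random signs leave the expected loss and Assumption~\ref{as:bounded} unchanged, and they make $\|\nabla F(\bw_{t+1})\|=A>\varepsilon$ surely.
This is the third item.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:stable}}
\label{app:stable}
We follow the one-step estimate in the proof of~\cite[Theorem~4]{Karimi2016}.
By (\ref{eq:second}), the convexity of $\|\cdot\|^2$, and the independence of the noise, $\E\|\bd_t\|^2\le B/\mu^2$.
Since $s_t=1/\mu$, Assumption~\ref{as:smooth}, (\ref{eq:moments}), and (\ref{eq:PL}) give
\[
G_{t+1}\le G_t-\frac1\mu\E\|\nabla F(\bw_t)\|^2+\frac{LB}{2\mu^2}
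\le-G_t+\frac{LB}{2\mu^2},
\]
which is (\ref{eq:stable}).
For the last claim, (\ref{eq:PL}) and Assumption~\ref{as:bounded} give $G_t\le A^2/(2\mu)$.
This is at most $\psi(\nu)$, because $L/(4\mu-L)\ge1/2$ when $4\mu/3\le L<4\mu$.
\hfill$\square$

\end{document}
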